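# A Short Proof of Convergence for Repeated Risk Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed predictor can change the data on which its successor is trained. Khorsandi et al. (2025) proved that, under $\chi^2$-sensitivity, Repeated Risk Minimization (RRM) converges to a unique stable predictor at rate $\kappa=\sqrt\epsilon M/\gamma$ whenever $\kappa<1$. Their norms vary with the predictor, and their proof obtains the limit from Schauder's theorem. We give a short proof of their full theorem. Comparing two risk minimizers under the pointwise maximum of the two densities yields, in one chain of inequalities, a stronger estimate that can be iterated. Convergence then follows from a geometric series. Schauder's theorem is used only for the existence assertion when $\kappa\ge1$, which itself implies Brouwer's theorem. We also give short proofs of sharper lower bounds for methods that reuse old data, and a counterexample to the claim that averaging two snapshots guarantees convergence for $\kappa<2/\sqrt3$.

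## 1 Introduction

Borrowers adapt to credit scores, and drivers change routes in response to traffic forecasts. A learner who retrains on the resulting data changes the data again. It is natural to ask when this loop settles.

Perdomo et al. (2020) gave a contraction argument in parameter space, and Mofakhami et al. (2023) transferred it to prediction functions. Khorsandi et al. (2025, Theorem 1) removed a norm-equivalence constant from the rate by measuring distances under the distribution that a predictor induces. This is the theorem we reprove.

Their improvement complicates the argument. Their estimate has the same norm on both sides, and that norm must belong to one of the two predictors being compared. Following a trajectory therefore requires repeated changes of norm, each costing a constant factor. They avoid this cost by first producing a stable point topologically and then working in its norm. Our estimate changes norms at no cost, so the iteration constructs its own limit.

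**Contributions.** ① We prove the convergence theorem from one short lemma, without a topological fixed-point theorem in the convergent regime. ② We show that the exact convergence threshold for two-snapshot averaging is $\kappa=1$. ③ We simplify the lower bounds for Affine Risk Minimizers and raise them to the rate of RRM. The proof of ① is complete in Appendices A and B and does not depend on ② or ③.

## 2 Related Work

The closest argument is Appendix B of Khorsandi et al. (2025), which adapts Mofakhami et al. (2023). From these works and Perdomo et al. (2020) we retain the combination of strong convexity with first-order optimality. The use of Cauchy–Schwarz to reach a divergence comes from Mofakhami et al. (2023), and summing successive steps is Banach's classical argument. To our knowledge, the weighting by the larger density, which makes that argument applicable here, is new.

Our examples encode a map as the mean of the data under squared loss, as Anagnostides et al. (2026) do in the Wasserstein framework. Our lower bounds reveal one coordinate per step, following Nesterov (2004) and Khorsandi et al. (2025). Park and Ryu (2022) and Jang and Ryu (2026) prove sharp bounds of this kind for general contractions. Theorem 4 translates that standard construction, while Theorem 3 must also respect a gradient bound and $\chi^2$-sensitivity.

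## 3 Performative Stability and RRM

Data points $z=(x,y)$ lie in a sample space $\mathcal Z$. All densities are taken with respect to one measure on $\mathcal Z$, which we omit from integrals. Each predictor $f$ in a nonempty class $\mathcal F$ induces a density $p_f$. We write $|\cdot|$ for the Euclidean norm and set

$$R_p(f)=\int \ell(f(x),y)\,p,\qquad \|h\|_f^2=\int|h(x)|^2p_f,\qquad \chi^2(q,p)=\int\frac{(q-p)^2}{p}.$$

The unsubscripted norm $\|\cdot\|$ is the $L^2$ norm of a fixed base distribution. As usual, risks are finite, predictors at distance zero are identified, and $0/0=0$.

The retraining map is

$$Uf=\arg\min_{g\in\mathcal F}R_{p_f}(g).$$

RRM is the iteration $f_{t+1}=Uf_t$, and $f_*$ is *stable* if $Uf_*=f_*$. In the parametrized notation of Khorsandi et al. (2025), $Uf_\theta=f_{G(\theta)}$.

## 4 Convergence Rate of RRM

We work under the assumptions of Khorsandi et al. (2025). All constants are positive, and gradients are taken in the prediction.

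**Assumption 1** (Sensitivity). For all $f,g\in\mathcal F$, $\chi^2(p_g,p_f)\le\epsilon\|f-g\|_f^2$.

**Assumption 2** (Norm equivalence). For all $f,g,h\in\mathcal F$, $c\|f-g\|_h^2\le\|f-g\|^2\le C\|f-g\|_h^2$.

**Assumption 3** (Strong convexity). Each $\ell(\cdot,y)$ is differentiable and $\gamma$-strongly convex.

**Assumption 4** (Bounded gradient). For all $f\in\mathcal F$ and $(x,y)\in\mathcal Z$, $|\nabla\ell(f(x),y)|\le M$.

Throughout, $\kappa=\sqrt\epsilon M/\gamma$.

**Theorem 1** (RRM convergence). *Let Assumptions 1–4 hold, and let $\mathcal F$ be convex and compact under $\|\cdot\|$. Then $U$ is well defined, and for all $f,g\in\mathcal F$,*

$$\max\big\{\|Uf-Ug\|_f,\ \|Uf-Ug\|_g\big\}\le\kappa\|f-g\|_f.\tag{1}$$

*A stable predictor $f_*$ exists. If $\kappa<1$, it is unique, and from every starting point RRM satisfies*

$$\|f_t-f_*\|_{f_*}\le\kappa^t\|f_0-f_*\|_{f_*}.\tag{2}$$

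The original theorem is this statement with only the first term in the maximum.

**Proof Sketch.** We integrate strong convexity against $\max(p_f,p_g)$. Optimality removes the contribution of each minimizer's own density, leaving only $|p_f-p_g|$. Since the weight dominates both densities, we obtain both terms in (1). The second gives

$$\|f_{t+2}-f_{t+1}\|_{f_{t+1}}\le\kappa\,\|f_{t+1}-f_t\|_{f_t}.$$

The norm advances with the iterate, so the steps decay geometrically. Appendices A and B give the full proof.

## 5 Old Snapshots and the Convergence Threshold

An *Affine Risk Minimizer* (ARM) chooses $f_{t+1}$ to minimize $R_{q_t}$, where

$$q_t=\sum_{i\le t}\alpha_i^{(t)}p_{f_i},\qquad\sum_{i\le t}\alpha_i^{(t)}=1.$$

The two-snapshot method takes $q_t=\frac12(p_{f_t}+p_{f_{t-1}})$. Theorem 4 of Khorsandi et al. (2025) asserts that it converges for $\kappa<2/\sqrt3$, provided that $\chi^2(p_g,p_f)\le(\epsilon/C)\|f-g\|^2$. That assertion is false, and the following result replaces it.

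**Theorem 2** (Exact threshold).

*(a) Under the hypotheses of Theorem 1, let $\kappa\le1$ and fix $n\ge1$. If each $q_t$ is a convex combination of the latest $n$ snapshots, then $f_t$ converges to a stable predictor.*

*(b) For every $\kappa>1$, some instance satisfies those hypotheses with $c=C=1$ and has a two-snapshot trajectory that is not Cauchy.*

When $c=C=1$, the additional sensitivity condition is exactly Assumption 1, so (b) meets it. Part (b) also refutes their Lemma 1, which would make the trajectory Cauchy. Their Appendix E bounds $n^{-3}\|f_t-f_{t-n}\|^2$ by $m_t^2/n^2$, where $m_t$ is the longest of the last $n$ steps. The triangle inequality gives only $m_t^2/n$. For $n=2$, this correction turns their factor $\sqrt3/2$ into $1$.

Part (a) also shows that the endpoint $\kappa=1$ must be excluded from their RRM lower bound (their Theorem 2) for convex compact classes. We prove both parts in Appendix D.

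## 6 Lower Bounds for Affine Risk Minimizers

Old snapshots do not improve the worst-case rate either.

**Theorem 3** (ARM lower bound, $\chi^2$ framework). *Let $\epsilon,M,\gamma$ satisfy $\kappa<1$, and let $0<\eta<1$. There are an instance satisfying the hypotheses of Theorem 1 and a starting point $f_0\ne f_*$ such that every ARM satisfies*

$$\|f_t-f_*\|_{f_*}\ge(1-\eta)\,\kappa^t\|f_0-f_*\|_{f_*}\qquad(t\ge0).$$

Theorem 5 of Khorsandi et al. (2025) has base $\kappa/(2+1/e)$ in place of $\kappa$. Our proof is in Appendix E.

In our instance, the possible labels depend on the feature. If the gradient bound is also imposed on feature–label pairs that never occur, $M$ grows by a factor of at most $1+\eta$. Under that convention the base is at least $\kappa/(1+\eta)$, so $\kappa$ is still optimal.

### 6.1 Lower Bound in the Framework of Perdomo et al. (2020)

In this framework, $\ell(z;\theta)$ is $\gamma$-strongly convex in $\theta$, its $\theta$-gradient is $\beta$-Lipschitz in $z$, and the distribution map is $\epsilon$-Lipschitz in the Wasserstein-1 distance. Put $\rho=\epsilon\beta/\gamma$.

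**Theorem 4** (ARM lower bound, Wasserstein framework). *For $\rho\le1$ and any horizon $T\ge1$, there are an instance on $\mathbb R^{2T}$ with a unique stable point $\theta_*$ and a starting point $\theta_0\ne\theta_*$ such that every ARM satisfies*

$$|\theta_t-\theta_*|\ge 2^{-1/2}\rho^t|\theta_0-\theta_*|\qquad(0\le t\le T).$$

*The same holds with a proximal penalty $\frac\lambda2|\theta-\theta_t|^2$, $\lambda\ge0$, in the update.*

Theorems 6 and 7 of Khorsandi et al. (2025) obtain base $\rho/2$ in the same dimension. Our proof is in Appendix F.

## 7 Conclusion

Weighting by the larger density controls retraining in both relevant norms at once. Convergence with predictor-dependent norms then follows from the ordinary contraction argument. Reusing old data cannot improve the resulting worst-case rate.

## A Auxiliary Lemma

**Lemma 1** (Comparison under the larger density). *Let $\mathcal F$ be convex, and let Assumptions 3 and 4 hold. Suppose $u$ minimizes $R_p$ and $v$ minimizes $R_q$ over $\mathcal F$. With $m=\max(p,q)$,*

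$$\int|u-v|^2m\le\frac{M^2}{\gamma^2}\int\frac{(p-q)^2}{m}.$$

**Proof.** Define three functions of $z=(x,y)$, with $u$ and $v$ evaluated at $x$:

$$w=|u-v|,\qquad a=\langle\nabla\ell(u,y),u-v\rangle,\qquad b=\langle\nabla\ell(v,y),v-u\rangle.$$

Strong convexity gives $\gamma w^2\le a+b$, and the gradient bound gives $|a|,|b|\le Mw$. In particular, $w\le2M/\gamma$.

The right derivative of $s\mapsto R_p(u+s(v-u))$ at $0$ is $-\int ap$, because the difference quotients are dominated by $Mw$. Since $u$ is a minimizer, $\int ap\le0$. Likewise, $\int bq\le0$.

The functions $m-p$ and $m-q$ are nonnegative and sum to $|p-q|$. Hence

$$\gamma\int w^2m\ \le\ \int(a+b)m\ \le\ \int a(m-p)+\int b(m-q)\ \le\ M\int w|p-q|.$$

By Cauchy–Schwarz, the last integral is at most $\big(\int w^2m\big)^{1/2}\big(\int(p-q)^2/m\big)^{1/2}$, which gives the claim. ∎

## B Proof of Theorem 1

By Assumptions 2–4, $|R_{p_f}(g)-R_{p_f}(h)|\le Mc^{-1/2}\|g-h\|$. Each risk therefore attains its minimum on the compact set $\mathcal F$. Lemma 1 with $p=q$ shows that the minimizer is unique.

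Apply Lemma 1 to $p_f$ and $p_g$. On the left, $m$ dominates both densities. On the right, $m\ge p_f$ bounds the integral by $\chi^2(p_g,p_f)\le\epsilon\|f-g\|_f^2$. This proves (1). By Assumption 2, $U$ is continuous under $\|\cdot\|$.

Suppose $\kappa<1$. The second term of (1), with $f=f_t$ and $g=f_{t+1}$, shows that $d_t=\|f_{t+1}-f_t\|_{f_t}$ satisfies $d_{t+1}\le\kappa d_t$. Thus

$$\sum_{t\ge0}\|f_{t+1}-f_t\|\le\frac{\sqrt C\,d_0}{1-\kappa}<\infty.$$

The iterates converge to some $f_*\in\mathcal F$, and $Uf_*=f_*$ by continuity. Now (1) gives

$$\|Ug-f_*\|_{f_*}\le\kappa\|g-f_*\|_{f_*}\qquad(g\in\mathcal F).$$

Iterating proves (2), and taking $g$ stable proves uniqueness.

For $\kappa\ge1$, only existence remains. Schauder's theorem states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. It applies to $U$. ∎

## C Instances with Two Labels

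Fix a positive distribution $\pi$ on a countable feature set and a convex compact class $\mathcal F\subset L^2(\pi)$. Give each feature $x$ two labels $y_x^-<y_x^+$, uniformly bounded in $x$, and use the loss $\frac12(\hat y-y)^2$. Under $p_f$, the feature has law $\pi$ and the label has a prescribed conditional mean $\mu_f(x)\in(y_x^-,y_x^+)$.

Taking $\pi$ as the base distribution makes all the norms equal, and $\gamma=c=C=1$. The divergence of $\mathrm{Bernoulli}(r')$ from $\mathrm{Bernoulli}(r)$ is $(r-r')^2/(r(1-r))$, so

$$\chi^2(p_g,p_f)=\sum_x\pi_x\frac{(\mu_f(x)-\mu_g(x))^2}{(y_x^+-\mu_f(x))(\mu_f(x)-y_x^-)}.\tag{3}$$

Expanding the squared loss shows that every ARM update is a projection in $L^2(\pi)$:

$$f_{t+1}=\Pi_{\mathcal F}\Big(\sum_{i\le t}\alpha_i^{(t)}\mu_{f_i}\Big).\tag{4}$$

**Remark** (Existence for large $\kappa$ implies Brouwer's theorem). Take $d$ equally likely features, labels $\pm1$, and the Euclidean ball $\mathcal F\subset\mathbb R^d$ of radius $1/2$ about $0$. For an $L$-Lipschitz self-map $H$ of $\mathcal F$, set $\mu_f=H(f)$. By (3) and (4), the assumptions hold with $\epsilon=4L^2/3$ and $M=3/2$, and $U=H$. The existence assertion thus gives every such $H$ a fixed point. Uniform approximation and compactness extend this to continuous self-maps.

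## D Proof of Theorem 2

**(a)** Let $f_*$ be stable, and put

$$e_t=\frac{\gamma^2}{M^2}\|f_t-f_*\|_{f_*}^2,\qquad p=p_{f_*},\qquad q=q_t,\qquad J=\int\frac{(p-q)^2}{\max(p,q)}.$$

Lemma 1 gives $e_{t+1}\le J\le\int|p-q|\le2$. By Hölder's inequality with three exponents equal to $3$,

$$\chi^2(q,p)-J=\int_{q>p}\frac{(q-p)^3}{pq}\ge\Big(\int_{q>p}(q-p)\Big)^3\ge\frac{J^3}{8}.$$

Convexity of $\chi^2(\cdot,p)$ and Assumption 1 now yield

$$e_{t+1}+\tfrac18e_{t+1}^3\le\chi^2(q,p)\le\kappa^2\max_{t-n<i\le t}e_i.$$

The finite number $E=\limsup e_t$ therefore satisfies $E+E^3/8\le E$, so $E=0$.

**(b)** Use Appendix C with two equally likely features and labels $\pm1$. Identify $f$ with the complex number $f(1)+\mathrm if(2)$. For $0<s\le1/2$, set

$$\mathcal F=\{f:|f|\le s\},\qquad\mu_f=(1+\mathrm is)f.$$

Since $\mu_f(x)^2\le s^2+s^4<1$, formula (3) shows that the assumptions hold with

$$M=1+s,\qquad\epsilon=\frac{1+s^2}{1-s^2-s^4}.$$

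As $s\to0$, we have $\sqrt\epsilon M\to1$. Any prescribed $\kappa>1$ is obtained by choosing $s$ small and then enlarging $\epsilon$. For example, $s=1/10$ gives $\sqrt\epsilon M<1.12<2/\sqrt3$.

Write $1+\mathrm is=e^{\mathrm i\phi}/\cos\phi$, where $\phi=\arctan s$. Suppose $|f_t|=s$ and $f_t=e^{\mathrm i\delta}f_{t-1}$ with $0\le\delta\le\phi$. Then

$$(1+\mathrm is)\frac{f_t+f_{t-1}}2=\frac{\cos(\delta/2)}{\cos\phi}\,e^{\mathrm i(\phi-\delta/2)}f_t.$$

The real factor is at least $1$, so (4) gives $f_{t+1}=e^{\mathrm i(\phi-\delta/2)}f_t$.

Start from $f_0=s$ and either $f_1=f_0$ or $f_1=Uf_0=e^{\mathrm i\phi}f_0$. By induction, every later step rotates the iterate along the circle of radius $s$ by an angle in $[\phi/2,\phi]$. The sequence is not Cauchy. ∎

## E Proof of Theorem 3

It suffices to treat $M=\gamma=1$ and $\epsilon=\kappa^2$. The general case follows by multiplying predictions and labels by $M/\gamma$ and using the loss $\frac\gamma2(\hat y-y)^2$.

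Use Appendix C with features $j=0,1,2,\dots$. Put $a_j=\eta(1-\sqrt\kappa)\kappa^{j/2}$, so that $\sum_j a_j=\eta$. Let $\pi$ be the probability distribution satisfying $\pi_j=\kappa(1-a_j)\pi_{j-1}$ for $j\ge1$. Give feature $j$ the labels $a_j-1$ and $1$, and set

$$\mathcal F=\prod_{j\ge0}[0,a_j],\qquad\mu_f(0)=a_0,\qquad\mu_f(j)=\sqrt\kappa\,f(j-1)\quad(j\ge1).$$

The class $\mathcal F$ is convex, and it is compact by a diagonal argument and dominated convergence. The gradient bound is $1$, and $\mu_f\in\mathcal F$.

For $\mu\in[0,a_j]$, the denominator in (3) equals $1-a_j+\mu(a_j-\mu)\ge1-a_j$. Hence

$$\chi^2(p_g,p_f)\le\sum_{j\ge1}\frac{\kappa\pi_j}{1-a_j}\big(f(j-1)-g(j-1)\big)^2=\kappa^2\|f-g\|^2.$$

All the assumptions hold, and the stable predictor is $f_*(j)=a_j$.

Start at $f_0=0$. The projection in (4) acts coordinatewise, so induction gives $f_t(j)=0$ for all $j\ge t$, whatever the weights. Therefore

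$$\|f_t-f_*\|^2\ge\sum_{j\ge0}\pi_{j+t}a_{j+t}^2=\kappa^{2t}\sum_{j\ge0}\pi_ja_j^2\prod_{i=j+1}^{j+t}(1-a_i)\ge(1-\eta)\kappa^{2t}\|f_*\|^2.$$

Taking square roots proves the theorem. ∎

## F Proof of Theorem 4

Let $e_1,\dots,e_{2T}$ be the standard basis, and let $S$ be the shift with $Se_j=e_{j+1}$ for $j<2T$ and $Se_{2T}=0$. Take $\ell(z;\theta)=\frac\gamma2|\theta-\frac\beta\gamma z|^2$, and let $\theta$ induce the point mass at $\epsilon S\theta+\frac\gamma\beta e_1$. Since $S$ has norm $1$, the assumptions of Section 6.1 hold.

The retraining map is $\theta\mapsto\rho S\theta+e_1$. Its unique fixed point is $\theta_*=(1,\rho,\dots,\rho^{2T-1})$.

Every ARM update, proximal or not, is a linear combination of $\theta_t$ and the vectors $\rho S\theta_i+e_1$ for $i\le t$. Starting from $\theta_0=0$, the iterate $\theta_t$ is thus supported on the first $t$ coordinates. For $t\le T$ and $\rho\le1$,

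$$|\theta_t-\theta_*|^2\ge\rho^{2t}\sum_{j=0}^{T-1}\rho^{2j}\ge\tfrac12\rho^{2t}|\theta_*|^2.\qquad∎$$

## G Limitations

All results concern exact minimization of population risks. The instance in Theorem 3 has infinitely many feature values, and the dimension in Theorem 4 grows with the horizon. The negative results are worst-case statements and do not rule out gains from averaging on particular problems, such as those observed by Khorsandi et al. (2025).
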